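# A converse to the Representer Theorem for fuzzy set-valued estimators of location

Claude

*Autonomous unpublished manuscript*

**Abstract** M-estimators of location based on a Hilbertian metric are weighted means of the observations, and this is what keeps them inside the space of fuzzy sets. This paper shows that, for bounded convex fuzzy sets of $\mathbb R^p$ with $p\ge2$, the weighted mean form is forced by basic statistical requirements. Every estimator that is translation equivariant, unbiased at finitely supported symmetric distributions and continuous in an $L^q$ sense is a weighted mean plus a crisp vector. The vector can be taken to be zero exactly when the estimator respects convex referentials. The statement is false for fuzzy numbers. For a wide class of norms and losses, the parallelogram law is then shown to be necessary and sufficient for M-estimates to exist, be translation equivariant and respect convex referentials. Consequences for robustness and a version for crisp convex sets in dimension $p\ge3$ are also obtained.

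**Key words:** random fuzzy set, Representer Theorem, location M-estimator, translation equivariance, Minkowski summand, breakdown point

## 1 Introduction

Fuzzy sets can be added and rescaled, but in general they cannot be subtracted: their support functions fill only a convex cone in a function space. A robust procedure for functional data may therefore return a function that represents no fuzzy set. For fuzzy numbers there is a simple remedy, since the 1-norm median of Sinova *et al.* [15] treats each endpoint of each level separately. In higher dimensions the pointwise median of support functions need not be convex.

M-estimation avoids this difficulty through the Representer Theorem. Building on Kim and Scott [9], Sinova *et al.* [16] expressed M-estimates as weighted means of the data. Sinova and Van Aelst [17] treated Tukey's biweight loss in $\mathbb R^p$, and Sinova *et al.* [18] developed the $p$-dimensional theory for M-estimators and trimmed means. These results give sufficient conditions, always for a metric obeying the parallelogram law. In [17] even the initial estimate changes with the dimension: the 1-norm median is available if $p=1$, and otherwise a trimmed mean is used, which is again a weighted mean.

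It is natural to ask whether other good estimators exist when $p\ge2$, and whether the Hilbertian metric is only a convenience. This paper shows that translation equivariance, unbiasedness under symmetry and continuity leave nothing but weighted means, up to a crisp shift. The estimator is not assumed to minimize anything. The same argument shows, under mild conditions on the norm and the loss, that the parallelogram law cannot be dispensed with. In particular, the $L^1$-medians recently studied in $\mathbb R^p$ by González-de-la-Fuente *et al.* [5] are not translation equivariant for $p\ge2$.

Earlier characterizations start from different premises. Argyriou *et al.* [2] determine which regularizers on a Hilbert space admit a representer theorem. Gardner *et al.* [4] classify continuous operations on convex sets under $GL(p)$ covariance, whereas no linear or orthogonal covariance is assumed here. Benítez *et al.* [3], Pakhrou [12] and Moran *et al.* [10] prove that a norm in dimension at least three is Euclidean if suitable centers can always be found in the convex hull of the data. Here the convex hull property is the main conclusion.

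Section 2 states the converse of the Representer Theorem. Section 3 deals with the metric and the breakdown point. An example in Section 4 contrasts the cases $p=1$ and $p\ge2$, and Section 5 contains some final comments. The proofs are in the Appendix.

## 2 Location estimators for random fuzzy sets

Let $\mathcal F=\mathcal F_c^*(\mathbb R^p)$ be the space of fuzzy sets $U$ with bounded support whose levels $U_\alpha$, $\alpha\in(0,1]$, are non-empty, compact and convex. Supports are taken to be closed. Each $U$ is identified with its support function
$$U(\alpha,u)=\max_{x\in U_\alpha}\langle u,x\rangle,\qquad \alpha\in(0,1],\ u\in\mathbb R^p .$$
Thus $\mathcal F$ is the cone of functions that are sublinear in $u$, non-increasing and left-continuous in $\alpha$, and bounded on $(0,1]\times\mathbb S^{p-1}$. The usual fuzzy sum and the product by a non-negative number become pointwise operations. Put $\mathcal V=\mathcal F-\mathcal F$. A vector $b\in\mathbb R^p$ is identified with the function $\langle b,u\rangle$.

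Let $D_q$ be the $L^q$ distance on $(0,1]\times\mathbb S^{p-1}$ with the uniform probability measure. A sequence *converges boundedly* if it converges in $D_1$ and its supports lie in a common ball. It then converges in every $D_q$ with $q<\infty$.

Fix $n\ge2$. For a sample $X=(X_1,\dots,X_n)$, write $X+V=(X_1+V,\dots,X_n+V)$. *Weights* are numbers $\omega_i\ge0$ with sum one.

**Definition 1.** An estimator is a map $T:\mathcal F^n\to\mathcal F$. The following properties will be considered.

- **(A1) Translation equivariance.** $T(X+V)=T(X)+V$ for all $V\in\mathcal F$.
- **(A2) Unbiasedness under symmetry.** Let $\mathcal X$ be a random fuzzy set with finitely many values, and let $\mu\in\mathcal F$ be such that $\mathcal X-\mu$ and $\mu-\mathcal X$ have the same distribution in $\mathcal V$. Then $E[T(\mathcal X_1,\dots,\mathcal X_n)]=\mu$ for a simple random sample from $\mathcal X$.
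- **(A3) Continuity.** If each $X_i^k$ converges boundedly to $X_i$, then $D_1(T(X^k),T(X))\to0$.
- **(A4) Respect for convex referentials.** If a compact convex set contains the supports of all the $X_i$, it contains the support of $T(X)$.

Continuity in any $D_q$ with $q<\infty$ implies (A3). Both (A1) and (A2) hold for a translation and sign equivariant estimator on $\mathcal V$ that maps fuzzy data to fuzzy sets. They also follow from *reflection equivariance*, which means that $T(X)+T(Y)=W$ whenever $X_i+Y_i=W$ for all $i$.

**Theorem 1.** *Let $p\ge2$ and let $T$ satisfy (A1)–(A3). For every sample $X$ there are weights $\omega_i$ and a vector $b\in\mathbb R^p$, depending on $X$, such that*
$$T(X)=\sum_{i=1}^n\omega_i\cdot X_i+b. \tag{1}$$
*One can take $b=0$ for all samples if and only if $T$ satisfies (A4).*

Each observation therefore receives a single weight, which applies at all levels and in all directions. Without (A2) the theorem fails, as the levelwise convex hull of the observations shows. For $p=1$ and $n\ge3$ it fails for the 1-norm median (Section 4).

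The proof uses the variation of the levels with $\alpha$. For crisp sets the phenomenon appears one dimension later. Let $\mathcal K$ be the space of non-empty compact convex subsets of $\mathbb R^p$, and read (A1) and (A2) with $\mathcal K$ in place of $\mathcal F$.

**Theorem 2.** *Let $p\ge3$, and let $T:\mathcal K^n\to\mathcal K$ be continuous in the Hausdorff metric and satisfy (A2). For every sample, $T(K)=\sum_i\lambda_iK_i+b$ for some $\lambda_i\ge0$ and $b\in\mathbb R^p$. Under (A1) one can take $\sum_i\lambda_i=1$. For $p=2$ the conclusion is false, even under (A1).*

## 3 Consequences for the choice of the metric and for robustness

Let $D$ be induced by a norm $\|\cdot\|$ on $\mathcal V$ such that bounded convergence implies convergence in $D$. This covers every $D_q$ with $q<\infty$, and the mid/spr-based metric $D_\theta^\ell$ used in [17].

Let $\rho:[0,\infty)\to[0,\infty)$ be continuous, non-decreasing, and strictly increasing on $\{\rho<\sup\rho\}$. Assume that
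$$\lim_{x\downarrow0}\rho(x)/x^r\in(0,\infty)$$
for some $r\ge1$. The Huber, Hampel and Tukey losses qualify with $r=2$. The set of M-estimates is
$$M(X)=\arg\min_{U\in\mathcal F}\sum_{i=1}^n\rho(D(X_i,U)).$$
The next result requires neither uniqueness nor continuity of the M-estimate, both of which may fail for the biweight.

**Theorem 3.** *Let $p\ge2$, and let $D$ and $\rho$ be as above. Assume that $r>1$ and $n\ge3$, or that $r=1$ and $n=3$. The norm satisfies the parallelogram law if and only if, for every sample $X$,*

- *(a) $M(X)\neq\emptyset$ and $M(X+V)=M(X)+V$ for all $V\in\mathcal F$;*
- *(b) the support of each element of $M(X)$ lies in the convex hull of the supports of the observations.*

*Condition (a) alone implies the parallelogram law for the quotient norm $\min_{b\in\mathbb R^p}\|x+b\|$. In particular, (a) fails for $D_q$ whenever $1\le q<\infty$ and $q\ne2$.*

The one-dimensional case is again different. If $p=1$, $D=D_q$ and $\rho(x)=x^q$ with $1<q<\infty$, the objective can be minimized separately at each endpoint of each level. The scalar minimizer is continuous, odd, translation equivariant and non-decreasing in the data, so (a) and (b) hold.

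Finite sample breakdown points close to $1/2$ are obtained in [17] with respect to a Hilbertian metric. An $L^2$ distance does not control the support of the estimate, whereas $D_\infty$ does. The $D_\infty$-breakdown point is the smallest fraction of observations whose replacement can move the estimate arbitrarily far in $D_\infty$. For the 1-norm median of fuzzy numbers it equals $\frac1n\lfloor\frac{n+1}2\rfloor$, as for the ordinary median.

A sample is in *general position* if $\sum_ic_iX_i\in\mathbb R^p$ and $\sum_ic_i=0$ imply $c_1=\dots=c_n=0$.

**Theorem 4.** *Let $p\ge2$ and let $T$ satisfy (A1)–(A3). At every sample in general position, the $D_\infty$-breakdown point of $T$ is $1/n$. The replacement can be chosen arbitrarily close in $D_2$ to the observation it replaces.*

## 4 Illustrative example

**Example.** Let $n\ge3$. Take $n$ disjoint subintervals of $(0,1)$ of the same, arbitrarily small, length. Let $\tau_i$ be the symmetric tent function of height $a>0$ on the $i$th interval, and let $C$ be its Lipschitz constant. Put
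$$W(\alpha,u)=C(1-\alpha)|u|,\qquad e_i(\alpha,u)=\tau_i(\alpha)|u|,\qquad X_i=W+e_i .$$
The levels of these fuzzy sets are concentric balls. At each level, at most one observation differs from $W$.

For $p=1$, the 1-norm median (with the midpoint convention) satisfies (A1)–(A4) and returns $W$ exactly. It is not of the form (1), because the $e_i$ are linearly independent modulo $\mathbb R^p$.

For $p\ge2$, let $T$ satisfy (A1)–(A3). In $L^2$, the $e_i$ are orthogonal to each other and to $\mathbb R^p$. Theorem 1 gives
$$D_2(T(X),W)^2\ \ge\ \|e_1\|_2^2\sum_i\omega_i^2\ \ge\ \frac{\|e_1\|_2^2}{n}=D_2\Big(\frac1n\sum_iX_i,\,W\Big)^2 .$$
No such estimator improves on the sample mean here, and its error is unbounded as $a\to\infty$.

This is a fuzzy analogue of the cellwise contamination of Alqallaf *et al.* [1]. For vector data, the known obstruction to cellwise robustness is orthogonal equivariance, and coordinatewise estimators escape it (see Hubert *et al.* [6]). For fuzzy data with $p\ge2$, that escape is incompatible with (A1)–(A3).

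## 5 Concluding remarks

For $p\ge2$, designing an estimator with properties (A1)–(A4) amounts to choosing one weight per observation. Within the class of Theorem 3, the parallelogram law assumed in [17] is exactly the condition for (a) and (b).

The theorems concern estimators defined on the whole space, and do not cover those defined only on a parametric family of shapes or on one fixed referential. The proofs also use exact equivariance and unbiasedness. Whether approximate versions of these properties force an approximate weighted mean remains open.

## Appendix: proofs

Assume $p\ge2$ throughout. The idea is to insert into a sample finitely many thin layers of levels that force a single linear relation between the estimate and the data. The thickness of the layers is then sent to zero.

### A.1 Local constraints

Call $T$ *admissible* if it satisfies (A1) and
$$W\in\mathcal F,\quad W-X_i\in\mathcal F\ \text{ for all }i\quad\Longrightarrow\quad cW-T(X)\in\mathcal F\ \text{ for some }c>0. \tag{2}$$

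Property (A2) implies (2) with $c=(2n)^n/2$. Indeed, the uniform distribution on the list $X_1,\dots,X_n,W-X_1,\dots,W-X_n$ is symmetric about $W/2$. The values of $T$ at the $(2n)^n$ samples drawn from this list therefore add up to $cW$, and $T(X)$ is one of them.

An admissible $T$ extends to $\mathcal V^n$ by $T(x)=T(x+V)-V$, where $V\in\mathcal F$ is such that $x+V\in\mathcal F^n$. By (A1) the extension is well defined and commutes with translations by elements of $\mathcal V$.

A *state* is a map $g=(g^1,\dots,g^{n-1}):\mathbb R^p\to\mathbb R^{n-1}$ whose coordinates are differences of sublinear functions. We put $g^n=0$. The state is *flat* on a closed pointed convex cone $S$ if those sublinear functions can be chosen linear on $S$.

A *chain* is a finite sequence of states $g_0,\dots,g_m$. A *companion* of the chain is a sequence of positively homogeneous functions $t_0,\dots,t_m:\mathbb R^p\to\mathbb R$ such that

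- (C1) $t_j(u)=t_{j-1}(u)$ whenever $g_j(u)=g_{j-1}(u)$;
- (C2) $t_j$ is linear on every cone on which $g_j$ is flat.

Partition $(0,1]$ into non-empty intervals $I_0,\dots,I_m$, open on the left and closed on the right, numbered from the top down. Define $G=(G_1,\dots,G_n)$ by $G_i(\alpha,\cdot)=g_j^i$ for $\alpha\in I_j$.

**Lemma 1.** *We have $G\in\mathcal V^n$. If $T$ is admissible, there is a companion with $T(G)(\alpha,\cdot)=t_j$ for $\alpha\in I_j$.*

*Proof.* Write the coordinates of $g_j$ as differences of sublinear functions, and let $h_j$ be the sum of all these functions. Then $h_j\pm g_j^i$ is sublinear. Suppose that functions $w_j$ satisfy
$$w_j-h_j\ \text{is sublinear},\qquad w_j-w_{j-1}\ge|g_j-g_{j-1}|. \tag{3}$$
Let $W$ equal $w_j$ on $I_j$. Then $W$ and $W\pm G_i$ belong to $\mathcal F$. By (2), both $W+T(G)$ and $cW-(W+T(G))$ belong to $\mathcal F$ for some $c>0$.

Two convex functions whose sum is linear on $S$ are affine there. Two non-increasing functions whose sum takes the same value at two points each do so. Hence $T(G)$ inherits from $W$ linearity on a cone at a given level, and equality at two levels in a given direction. It remains to choose $W$.

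Taking $w_j=h_j+jC|\cdot|$ with $C$ large shows that $G\in\mathcal V^n$ and that $T(G)$ is constant on each $I_j$.

For (C2), choose $h_j$ linear on $S$. Choose $a$ with $\langle a,u\rangle\ge|u|$ on $S$, and use $w_l=h_l+lC\max(|\cdot|,\langle a,\cdot\rangle)$.

For (C1), let $q_j$ be the distance to the ray $\mathbb R_+u$, and let $q_l=|\cdot|$ for $l\ne j$. These functions are sublinear. The map $g_j-g_{j-1}$ is Lipschitz and vanishes on the ray. Therefore
$$w_l=h_0+\dots+h_m+C(q_1+\dots+q_l)$$
satisfies (3) for large $C$, and $w_j(u)=w_{j-1}(u)$. ∎

### A.2 Propagating a linear relation

The *direction* of a point $z=(u,y)\in\mathbb R^p\times\mathbb R^{n-1}$ is $u$. A *record* is a finite set $R$ of such points whose directions are non-zero, lie on distinct rays and positively span $\mathbb R^p$. A state $g$ *carries* $R$ if $g(u)=y$ for all $(u,y)\in R$.

Write $R\Rightarrow R'$ if there is a chain, with $g_0$ carrying $R$ and $g_m$ carrying $R'$, such that for every companion and every linear functional $L$,
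$$t_0(u)=L(u,y)\ \text{ for all }(u,y)\in R\quad\Longrightarrow\quad t_j(u)=L(u,g_j(u))\ \text{ for all }j,u .$$
By concatenation and (C1), this relation is transitive.

**Lemma 2.** *(i) If $R'\subset R$ are records, then $R\Rightarrow R'$.*

*(ii) Let $R$ and $R\cup\{z\}$ be records, where $z\notin R$ lies in the span of two points $z',z''\in R$. Suppose that the three directions lie in a planar sector of angle less than $\pi$ containing no other direction of $R$. Then $R\Rightarrow R\cup\{z\}$.*

*Proof.* We prove (ii). Let $S$ be the smallest such sector, and choose linear coordinates with $S=\{x_1\ge|x_2|,\ x_3=\dots=x_p=0\}$. On each ray of $R\cup\{z\}$, except the middle one in $S$, take the point of the ellipsoid
$$\tfrac12(x_1^2+x_2^2)+C(x_3^2+\dots+x_p^2)=1 .$$
The two points on the boundary rays of $S$ have $x_1=1$. For large $C$, all the others have $x_1<1$.

The convex hull of these points has all of them as vertices, contains the origin in its interior, and has an edge generating $S$. These properties survive small displacements of the points along their rays. A generic such displacement makes the polytope simplicial. The cones over its proper faces then form a simplicial fan that includes $S$.

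Let $g$ be linear on each cone of this fan, with the values prescribed by $R\cup\{z\}$ on its rays. It also takes the prescribed value on the middle ray, because $z,z',z''$ lie in the graph of one linear map on the plane of $S$.

Let $\gamma$ be the gauge of the polytope. For small $\varepsilon$, the function $\gamma+\varepsilon g^i$ is the gauge of a slightly displaced simplicial polytope with the same fan. Hence $g$ is a state, flat on every cone of the fan.

Take the chain consisting of $g$ alone. A companion $t$ is linear on each cone. If it agrees with $L$ on $R$, linearity on $S$ gives agreement at $z$. Then $t(u)=L(u,g(u))$ on all rays of the fan, and so everywhere.

For (i), apply the same construction to $R$, with a sphere and no sector. ∎

The next lemma allows other directions to lie between the three that are being combined. This is the main difficulty when $p=2$.

**Lemma 3.** *Let $R$ and $R\cup\{z\}$ be records, where $z\notin R$ lies in the span of two points of $R$ with linearly independent directions. Then $R\Rightarrow R\cup\{z\}$.*

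*Proof.* Let $E$ be the plane spanned by the two directions, and let $R_E$ consist of the points of $R$ with direction in $E$. The other points of $R$ are retained throughout.

*Step 1: filling the plane.* The rays of $R_E$ cut $E$ into gaps, at most one of which has angle $\ge\pi$. By Lemma 2, a point with any prescribed direction can be added inside a gap of angle less than $\pi$. If there is a large gap, first add a point in an adjacent gap, close to their common ray. This point and the point on that ray can then be used to add a point on the bisector of the large gap.

In this way we reach a record whose points over $E$ are $z_1,\dots,z_m\in\operatorname{span}R_E$ and include $R_E$. Their directions $u_1,\dots,u_m$ are in cyclic order, with gaps less than $\pi/2$, and some added point $z_k$ has the same direction as $z$. With indices modulo $m$, write
$$u_j=a_ju_{j-1}+b_ju_{j+1},\qquad a_j,b_j>0 .$$

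*Step 2: an elementary move.* For any $s>0$, the point $z_j$ can be replaced by
$$z_j^{(s)}=sz_j+(1-s)(a_jz_{j-1}+b_jz_{j+1}),$$
which has the same direction. To see this for $s\neq1$, put $z^*=z_j+(s^{-1}-1)a_jz_{j-1}$. Its direction $s^{-1}a_ju_{j-1}+b_ju_{j+1}$ is on a new ray between $u_{j-1}$ and $u_{j+1}$. By Lemma 2 we may add $z^*$, delete $z_j$, add $z_j^{(s)}=sz^*+(1-s)b_jz_{j+1}$, and delete $z^*$.

*Step 3: the group generated by the moves.* Let $Z$ be the matrix with rows $z_j$, let $e_j$ be the standard column vectors of $\mathbb R^m$, and put
$$\delta_j=e_j^\top-a_je_{j-1}^\top-b_je_{j+1}^\top,\qquad P_j=e_j\delta_j .$$
Since $P_j^2=P_j$, the move multiplies $Z$ on the left by $I+(s-1)P_j=\exp((\log s)P_j)$.

The finite products of the matrices $\exp(\tau P_j)$, $\tau\in\mathbb R$, form the connected Lie group whose Lie algebra $\mathfrak g$ is generated by the $P_j$ (see Jurdjevic and Sussmann [7]). So multiplication by $\exp Y$ can be achieved in finitely many moves for every $Y\in\mathfrak g$.

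For $P=P_i$ and $Y\in\mathfrak g$,
$$[P,Y]+[P,[P,Y]]=2PY-2PYP .$$
As $P$ has rank one, $PYP$ is a multiple of $P$. Hence $P_iY\in\mathfrak g$. Now $P_i(e_l\delta_j)=(\delta_ie_l)\,e_i\delta_j$, and $\delta_ie_l\neq0$ when $i$ and $l$ are neighbors. Starting from $e_j\delta_j$ and going round the cycle, we get $e_i\delta_j\in\mathfrak g$ for all $i,j$.

The $\delta_j$ span the $(m-2)$-dimensional space of rows $\eta$ with $\sum_j\eta_ju_j=0$. Indeed, they belong to this space, and a vector annihilated by all of them is determined by two consecutive entries. Thus $e_k\eta\in\mathfrak g$ for every such $\eta$.

Finally, $z-z_k$ belongs to $\operatorname{span}R_E$ and has direction zero. So $z-z_k=\eta Z$ for such a row with $\eta_k=0$. The matrix $\exp(e_k\eta)=I+e_k\eta$ replaces $z_k$ by $z$ and fixes the other rows. Deleting the auxiliary points completes the proof. ∎

**Lemma 4.** *If a record $R$ spans $\mathbb R^p\times\mathbb R^{n-1}$, then $R\Rightarrow R'$ for every record $R'$.*

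*Proof.* We first add one point $z$ whose direction is on a new ray. Write $z=\sum_{j=1}^mc_jz_j$ with $z_j\in R$ and $c_j\neq0$.

In the span of two points of $R$ with independent directions, choose $v$ whose direction is parallel to no direction of $R\cup\{z\}$. After multiplying $v$ by a large number, the directions of all the points $v_l=v+\sum_{j\le l}c_jz_j$ have this property too.

By Lemma 3 we can add $v_0=v$. We then successively add $v_l=v_{l-1}+c_lz_l$ and delete $v_{l-1}$. Having reached $R\cup\{v+z\}$, we add $v$ again, and then $z=(v+z)-v$. At each step the two directions combined are independent and the resulting ray is new. Hence $R\Rightarrow R\cup\{z\}$.

Repeating this and deleting $R$ proves the lemma when $R$ and $R'$ share no ray. In general, pass through a small generic perturbation of $R$, which is a spanning record sharing no ray with $R$ or $R'$. ∎

### A.3 Rigid samples

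Call $x\in\mathcal V^n$ *rigid* if every admissible $T$ has the form (1) at $x$, with $b=0$ when $T$ satisfies (A4). No continuity is involved. Rigidity is preserved by common translations. It is also preserved by multiplication by $\varepsilon>0$, since $T(\varepsilon\,\cdot)/\varepsilon$ inherits admissibility and (A4) from $T$.

Let $\mathcal P$ consist of the samples $X_i=X_i'+[0,a_i]$ of the following kind. Each $X_i'$ has finitely many different levels, all of them polytopes. The non-zero vectors $a_i$ are parallel neither to each other nor to an edge of those polytopes.

Every sample is a bounded limit of samples in $\mathcal P$. Indeed, replacing $U_\alpha$ by $U_{\lceil N\alpha\rceil/N}$ changes $U$ by $O(1/N)$ in $D_1$, by monotonicity. The remaining levels are approximated by convex hulls of nested finite nets, and the $a_i$ are taken small and generic.

Let $X\in\mathcal P$, and fix $\alpha$, $C\in\mathbb R$ and $b\in\mathbb R^p$. Then
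$$\sum_ic_iX_i(\alpha,\cdot)+C|\cdot|+b\ \text{ convex}\quad\Longrightarrow\quad c_i\ge0\ \text{ for all }i. \tag{4}$$
The reason is that, near a generic point of $a_i^\perp$, the only term that can fail to be smooth is $c_i\max(\langle a_i,\cdot\rangle,0)$. Applying (4) with both signs shows that the $X_i(\alpha,\cdot)$ are linearly independent modulo linear functions.

**Proposition 1.** *For each $X\in\mathcal P$ there are $V\in\mathcal F$ and rigid samples in $\mathcal F^n$ converging boundedly to $X+V$.*

*Proof.* Let $J_1,\dots,J_N$ be the intervals of levels on which the sample is constant, numbered from the top down. Let $f_l$ be the state $(X_i-X_n)_{i<n}$ on $J_l$, and let $f_{N+1}=0$.

Cover $\mathbb R^p$ by finitely many pointed polyhedral cones on which all the $X_i(\alpha,\cdot)$ are linear. Let $R_l$ be the record of the points $(u,f_l(u))$, where $u$ runs over the unit vectors on the extreme rays of these cones. For $l\le N$, this record spans $\mathbb R^p\times\mathbb R^{n-1}$. Otherwise a non-zero linear functional would vanish on the whole graph of $f_l$, contradicting the independence just noted.

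Choose also a record $R_0$ that is a basis of $\mathbb R^p\times\mathbb R^{n-1}$. This is possible because $p+n-1\ge p+1$. Using Lemma 4, form the chain $g_0,\dots,g_m$ by concatenating
$$(R_0\Rightarrow R_1),\ f_1,\ (R_1\Rightarrow R_2),\ f_2,\ \dots,\ (R_N\Rightarrow R_{N+1}),\ f_{N+1}.$$

Given a companion, there is a linear functional $L$ agreeing with $t_0$ on the basis $R_0$. The identity $t_j(u)=L(u,g_j(u))$ propagates along the whole chain. At each $f_l$ it holds on $R_l$ by (C1), and then everywhere by (C2). It passes to the next block by (C1).

By Lemma 1, for any partition and any admissible $T$, we therefore have $T(G)=\sum_{i<n}\omega_iG_i+b$ for some real $\omega_i$ and some $b\in\mathbb R^p$. Put $\omega_n=1-\sum_{i<n}\omega_i$.

Let $W$ equal $h_j+jC|\cdot|$ on $I_j$. Here $h_j$ is as in Lemma 1, except that at the position of $f_l$, $l\le N$, we take $h_j=X_n(\alpha,\cdot)$ with $\alpha\in J_l$. In all cases $h_j+g_j^i$ is sublinear. So for a large $C$, independent of the partition, all $Z_i=W+G_i$ belong to $\mathcal F$, and
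$$T(Z)=\sum_{i=1}^n\omega_iZ_i+b .$$

At the position $j$ of $f_1$, the function $Z_i$ equals $X_i(1,\cdot)+jC|\cdot|$. Since $T(Z)$ is convex there, (4) gives $\omega_i\ge0$. On the last interval all the $Z_i$ coincide, so they have a common support $A$. The support of $T(Z)$ is $A+b$, and (A4) forces $b=0$. Thus $Z$ is rigid.

Finally, let the interval assigned to $f_l$ tend to $J_l$ for $l\le N$, and let the lengths of the other intervals tend to zero. The finitely many levels of $Z$ do not change. Hence $Z$ converges boundedly to $X+V$, where the levels of $V$ are nested balls. ∎

### A.4 Proofs of the theorems

*Proof of Theorem 1.* The set of samples at which (1) holds is closed under bounded convergence. Indeed, the weights converge along a subsequence, and the vectors $b$ then converge by (A3). The same is true with $b=0$.

As $T$ is admissible, Proposition 1 gives (1) at $X+V$ for each $X\in\mathcal P$, with $b=0$ under (A4). By (A1) it holds at $X$, and by approximation it holds at every sample. Conversely, weighted means satisfy (A4). ∎

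*Proof of Theorem 2.* We use the edge description of Minkowski summands due to Shephard [14]. The fact needed is a case of the results of Padrol and Poullot [11] on parallelogramic sums, and its short proof is included.

Let $K_1,\dots,K_n$ be $p$-dimensional polytopes whose vertex coordinates are jointly algebraically independent over $\mathbb Q$. Such samples are dense. Put $P=\sum_iK_i$.

For $u\neq0$, take in the face of each $K_i$ with outer normal $u$ the vectors from one vertex to the others. By genericity, any subfamily of at most $p$ of all these vectors is independent. They lie in $u^\perp$, so there are fewer than $p$ of them. Hence every edge of $P$ is a translate of an edge of exactly one $K_i$. Since $p\ge3$, every 2-face of $P$ is a parallelogram or a translate of a triangular face of one $K_i$.

By (2), $T(K)$ is a summand of $cP$ with $c=(2n)^n/2$. Its support function is therefore linear on the normal cone of each vertex $v$ of $P$, with gradient $q(v)$, say. Along an edge $[v,v']$ we have $q(v')-q(v)=\lambda(v'-v)$ with $0\le\lambda\le c$. Summing round a 2-face shows that $\lambda$ is the same on the three sides of a triangle, and on opposite sides of a parallelogram.

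The normal cones of the edges of $P$ that come from an edge $e$ of $K_i$ subdivide the normal cone of $e$. Adjacent pieces correspond to opposite sides of a parallelogram, so $\lambda$ depends only on $e$. Each triangle of $K_i$ occurs as a face of $P$, for a generic $u$ in its normal cone. Any two edges of $K_i$ are connected through its triangles. Thus $\lambda$ has a single value $\lambda_i$ on the edges coming from $K_i$.

Write each vertex of $P$ as $v=\sum_iv_i$, with $v_i$ a vertex of $K_i$. Then $q(v)-\sum_i\lambda_iv_i$ is constant along edges, and so $T(K)=\sum_i\lambda_iK_i+b$. Continuity and the bounds on $\lambda_i$ extend this to all samples.

Under (A1), apply the result to $K+Q$, where $Q\in\mathcal K$ is outside the span of the $K_i$ and $\mathbb R^p$. This gives
$$T(K)+Q=\sum_i\lambda_iK_i+\Big(\sum_i\lambda_i\Big)Q+b .$$
Since $T(K)$ lies in that span, $\sum_i\lambda_i=1$, and $Q$ cancels.

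Now let $p=2$. A planar compact convex set $K$ is determined by its Steiner point and its length measure $\sigma_K$ on the circle. The correspondence is additive and bicontinuous for weak convergence, and every finite measure $\sigma\ge0$ with $\int u\,d\sigma=0$ occurs (see Schneider [13]).

Take non-zero continuous functions $\psi_1,\psi_2,\psi_3\ge0$ with small disjoint supports around three pairwise non-parallel directions. Put $\nu=\sigma_{K_1}-\sigma_{K_2}$, $m_j=\int\psi_j(u)\,u\,d\nu$ and
$$\varphi=\det(m_2,m_3)\psi_1+\det(m_3,m_1)\psi_2+\det(m_1,m_2)\psi_3 .$$
Then $\int\varphi(u)\,u\,d\nu=0$. Give $T(K)$ the mean of the Steiner points and the non-negative length measure
$$\frac1n\Big(\sum_i\sigma_{K_i}+\frac{\varphi\,\nu}{1+\|\varphi\|_\infty}\Big).$$
This estimator is continuous. It is reflection equivariant, because $\varphi$ is unchanged when $\nu$ changes sign. If $K_1$ is a disc and the other observations are points, then $\varphi$ is not constant. So $T(K)$ is neither a disc nor a point. ∎

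*Proof of Theorem 3.* For $x\in\mathcal V^n$, put $\Phi_x(y)=\sum_i\rho(\|x_i-y\|)$.

Suppose first that the parallelogram law holds. If $y\in\mathcal V$ is outside the compact set $\operatorname{conv}\{X_i\}$, its projection onto this set is strictly closer to every $X_i$. So $\Phi_X$ attains its minimum over $\mathcal V$ on $\operatorname{conv}\{X_i\}$. At a minimizer $y$ we have $\Phi_X(y)\le\Phi_X(X_1)$, so some term is below $\sup\rho$. If $y$ were outside the convex hull, projection would strictly decrease that term. Thus all minimizers are weighted means, which gives (a) and (b).

Conversely, assume (a). Put $\Lambda=\{0\}$ if (b) holds, and $\Lambda=\mathbb R^p$ otherwise. We prove the parallelogram law for the quotient norm $\|\cdot\|_\Lambda$ on $\mathcal V/\Lambda$. This suffices, since the law passes to quotients.

*Step 1: an admissible selection.* Given $y\in\mathcal V$, choose $V\in\mathcal F$ with $y+V\in\mathcal F$. The inclusion $M(X)+V\subset M(X+V)$ gives $\Phi_X(U)\le\Phi_X(y)$ for $U\in M(X)$. If equality holds, the reverse inclusion gives $y\in M(X)$. Thus $M(X)$ is the set of all minimizers of $\Phi_X$ over $\mathcal V$.

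Select a minimizer for each $x$ with $x_n=0$, and extend the selection by translation. This defines an estimator $T$ with (A1). If all $W-X_i\in\mathcal F$, then $W-T(X)$ is a minimizer for that sample, so it lies in $\mathcal F$. Hence $T$ is admissible, and it satisfies (A4) under (b).

*Step 2: reduction to a power loss.* If $x$ is rigid, then $T(\varepsilon x)=\varepsilon y_\varepsilon$ with $y_\varepsilon\in\operatorname{conv}\{x_i\}+\Lambda$, and
$$\sum_i\rho(\varepsilon\|x_i-y_\varepsilon\|)\le\sum_i\rho(\varepsilon\|x_i-y\|)\qquad\text{for all }y\in\mathcal V .$$
Divide by $\varepsilon^r$ and let $\varepsilon\to0$. By the monotonicity of $\rho$ and its behavior at zero, $y_\varepsilon$ stays bounded. Taking a limit point shows that
$$\sum_i\|x_i-y\|^r\ \text{ has a minimizer over }\mathcal V\text{ that lies in }\operatorname{conv}\{x_i\}+\Lambda. \tag{5}$$
By Proposition 1 and the assumption on $D$, rigid elements are dense in $\mathcal V^n$. Property (5) passes to limits, since the minimizers stay bounded and their coefficients converge along a subsequence. So (5) holds for all $x$.

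*Step 3: passage to the quotient.* Let $\xi_1,\dots,\xi_n,\eta\in\mathcal V/\Lambda$. Lift $\eta$ to $y$, and lift each $\xi_i$ to an $x_i$ with $\|x_i-y\|=\|\xi_i-\eta\|_\Lambda$. By (5), some $\eta'\in\operatorname{conv}\{\xi_i\}$ satisfies
$$\sum_i\|\xi_i-\eta'\|_\Lambda^r\le\sum_i\|\xi_i-\eta\|_\Lambda^r .$$
Hence, in any three-dimensional subspace $E$ of $\mathcal V/\Lambda$, every sample has a minimizer of this objective in its convex hull. It remains to show that $E$ is Euclidean.

*Step 4: the norm of $E$.* For $r=1$ and $n=3$, this is the theorem of Benítez *et al.* [3]: a real normed space of dimension at least three is an inner product space if every three points have a minimizer of the sum of distances in their convex hull.

For $r>1$ we use a duality argument in the spirit of [3, 10]. Let $\psi$ be the convex conjugate on $E^*$ of $\|\cdot\|_\Lambda^r/r$. It is a positive multiple of a power of the dual norm. Let $\varphi_1,\varphi_2,\varphi_3$ be points of differentiability of $\psi$ with $\varphi_1+\varphi_2+(n-2)\varphi_3=0$. Put $\varphi_i=\varphi_3$ for $i>3$, and $\xi_i=\nabla\psi(\varphi_i)$. Fenchel's inequality gives
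$$\frac1r\sum_i\|\xi_i-\eta\|_\Lambda^r\ \ge\ \sum_i\big(\langle\varphi_i,\xi_i\rangle-\psi(\varphi_i)\big)\qquad(\eta\in E),$$
with equality exactly when $\eta=0$. By Step 3, $0\in\operatorname{conv}\{\xi_1,\xi_2,\xi_3\}$.

Since $\nabla\psi$ is odd and homogeneous, it follows that the gradients at any three points of differentiability in a two-dimensional subspace $H\subset E^*$ are linearly dependent. So some $\zeta\in E^*\setminus\{0\}$ annihilates all these gradients.

For almost every $H$, the points of differentiability are dense in $H$. Convexity then gives $\psi(\varphi+s\zeta)\ge\psi(\varphi)$ for all $\varphi\in H$ and $s\in\mathbb R$. Thus $\zeta\notin H$, and the projection onto $H$ along $\zeta$ has norm one. By compactness, every two-dimensional subspace of $E^*$ is the range of a projection of norm one. By Kakutani's theorem [8], a three-dimensional space with this property is Euclidean. Hence $E^*$ and $E$ are Euclidean.

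*Step 5: the metrics $D_q$.* If $x$ is even in $u$, then $\|x+b\|_q=\|x-b\|_q$, so the quotient norm of $x$ is $\|x\|_q$. For the even functions $\mathbf 1_{(0,1/2]}(\alpha)|u|$ and $\mathbf 1_{(1/2,1]}(\alpha)|u|$, the parallelogram law reads $2=4\cdot2^{-2/q}$. This forces $q=2$. ∎

*Proof of Theorem 4.* In general position, the representation (1) is unique. Choose $i$ with $\omega_i\ge1/n$, and fix $a>0$. Replace $X_i$ by
$$X_i+a\,\mathbf 1_{(0,\delta]}(\alpha)|u| .$$
As $\delta\to0$, the new sample converges boundedly to $X$. By (A3) and uniqueness, its weights converge to those of $X$. For all small $\delta$, the support of the new estimate therefore contains a ball of radius $a/(2n)$. Since $a$ is arbitrary, the result follows. ∎

## References

1. Alqallaf F, Van Aelst S, Yohai VJ, Zamar RH (2009) Propagation of outliers in multivariate data. Ann Statist 37:311–331
2. Argyriou A, Micchelli CA, Pontil M (2009) When is there a representer theorem? Vector versus matrix regularizers. J Mach Learn Res 10:2507–2529
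3. Benítez C, Fernández M, Soriano ML (2002) Location of the Fermat–Torricelli medians of three points. Trans Amer Math Soc 354:5027–5038
4. Gardner RJ, Hug D, Weil W (2013) Operations between sets in geometry. J Eur Math Soc 15:2297–2352
5. González-de-la-Fuente L, Nieto-Reyes A, Terán P (2026) On the continuity of the Tukey depth function for fuzzy data. arXiv:2609.18322
6. Hubert M, Raymaekers J, Rousseeuw PJ (2026) Cellwise outliers. arXiv:2604.14182
7. Jurdjevic V, Sussmann HJ (1972) Control systems on Lie groups. J Differential Equations 12:313–329
8. Kakutani S (1939) Some characterizations of Euclidean space. Jpn J Math 16:93–97
9. Kim JS, Scott CD (2012) Robust kernel density estimation. J Mach Learn Res 13:2529–2565
10. Moran S, Shlimovich A, Yehudayoff A (2025) Intuitive norms are Euclidean. arXiv:2501.02561
11. Padrol A, Poullot G (2025) The graph of implicit edge dependencies for indecomposability and beyond. arXiv:2512.05307
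12. Pakhrou T (2023) Location problem and inner product spaces. J Funct Anal 285:110078
13. Schneider R (2014) Convex Bodies: The Brunn–Minkowski Theory, 2nd edn. Cambridge University Press, Cambridge
14. Shephard GC (1963) Decomposable convex polyhedra. Mathematika 10:89–95
15. Sinova B, Gil MA, Colubi A, Van Aelst S (2012) The median of a random fuzzy number. The 1-norm distance approach. Fuzzy Sets Syst 200:99–115
16. Sinova B, Gil MA, Van Aelst S (2016) M-estimates of location for the robust central tendency of fuzzy data. IEEE Trans Fuzzy Syst 24:945–956
17. Sinova B, Van Aelst S (2017) Tukey's biweight loss function for fuzzy set-valued M-estimators of location. In: Soft Methods for Data Science. Springer, Cham
18. Sinova B, Van Aelst S, Terán P (2021) M-estimators and trimmed means: from Hilbert-valued to fuzzy set-valued data. Adv Data Anal Classif 15:267–288
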